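# Entropy-Regularized Independent Natural Policy Gradient for Potential Games: $O(1/T)$ Convergence and Tight Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large multi-agent systems call for learning rules that each agent can run from its own payoffs, at a cost that does not grow with the number of actions. In potential games, independent natural policy gradient (NPG) with entropy regularization is such a rule. Cen, Chen and Chi proved that its average gap to quantal response equilibrium (QRE) decays as $1/\sqrt T$, and asked whether the dependence on the accuracy can be improved.

We show that the same method, with the same learning rate, converges at the rate $1/T$. We also determine its worst-case iteration complexity. With $N$ agents, regularization $\tau\le1$ and potential bounded by $\Phi_{\max}\ge1$, all but
$$
\mathcal O\left(\frac{\min\{\sqrt N,\Phi_{\max}\}\,\Phi_{\max}}{\tau^2\big(\epsilon+\tau\log(1+\sqrt{\epsilon/\tau^3})\big)^2}\right)
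$$
of the iterates are $\epsilon$-QREs. For $\epsilon\le\tau^3$, this replaces the earlier factor $1/(\tau\epsilon)^2$ by $1/(\tau\epsilon)$. Over a wide range of parameters we prove a lower bound that matches up to an absolute constant, even when the learning rate is tuned optimally.

## 1 Introduction

In multi-agent reinforcement learning, a central controller is often unavailable. Each agent must then improve its policy using its own payoffs while the other agents change theirs. Potential games [MS96] are a basic model in which such *independent learning* can succeed, because a single function tracks the incentives of all agents.

Cen, Chen and Chi [CCC22] analyzed independent natural policy gradient (NPG) [Kak01] with entropy regularization in these games. They showed that it finds an $\epsilon$-approximate quantal response equilibrium (QRE) [MP95] within
$$
\mathcal O\left(\frac{\min\{\sqrt N,\Phi_{\max}\}\,\Phi_{\max}}{\tau^2\epsilon^2}\right) \tag{1}
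$$
iterations. Here $N$ is the number of agents, $\tau$ is the regularization parameter, and $\Phi_{\max}$ bounds the potential. To our knowledge, (1) remains the best guarantee for this method that covers small $\tau$ and involves neither the number of actions nor trajectory-dependent constants. In this work we identify the true rate.

### 1.1 Our contributions

Our results are expressed through the increasing function
$$
\sigma_\tau(\epsilon)=\max\Big\{\frac{\epsilon}{\tau},\ \log\Big(1+\sqrt{\epsilon/\tau^3}\Big)\Big\}. \tag{2}
$$
In this summary, $\tau\le 1/2$ and $\Phi_{\max}\ge1$.

- **Faster global convergence with no new assumptions.** The QRE gaps of independent NPG have a finite sum, so their average decays as $1/T$. Moreover, the number of iterates in the entire run that are not $\epsilon$-QREs is
$$
\mathcal O\left(\frac{\min\{\sqrt N,\Phi_{\max}\}\,\Phi_{\max}}{\tau^4\sigma_\tau(\epsilon)^2}\right). \tag{3}
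$$

- **A matching lower bound.** For every learning rate in $(0,1/\tau]$, we construct a game on which the method, started from uniform policies, needs order (3) iterations to reach its first $\epsilon$-QRE. This holds under the parameter conditions of Theorem 3.3, which allow $\epsilon$ to be smaller than any fixed power of $\tau$.

The table lists the resulting complexities, without the common factor $\min\{\sqrt N,\Phi_{\max}\}\Phi_{\max}$.

| Accuracy | [CCC22] | This work (upper and lower bounds) |
|---|---|---|
| $\epsilon\le\tau^3$ | $\tau^{-2}\epsilon^{-2}$ | $\tau^{-1}\epsilon^{-1}$ |
| $\tau^3\le\epsilon\le\tau\log(1/\tau)$ | $\tau^{-2}\epsilon^{-2}$ | $\tau^{-4}\log^{-2}(1+\epsilon/\tau^3)$ |
| $\epsilon\ge\tau\log(1/\tau)$ | $\tau^{-2}\epsilon^{-2}$ | $\tau^{-2}\epsilon^{-2}$ |

### 1.2 Related works

**Entropy-regularized NPG in games.** The closest work is [CCC22]. We use its potential improvement lemma and a variant of its recursion for the distance to the best response. Sun, Liu, Kumar and Shahrampour [SLKS24] prove linear convergence in general games, provided that $\tau$ is sufficiently large. Chen and Zhang [CZ26] study the analogous KL-regularized update in $\alpha$-potential games and obtain an optimization error of order $1/\sqrt T$.

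**Policy gradient methods in potential games.** Projected policy gradient finds an $\epsilon$-Nash equilibrium (NE) in $\mathcal O(1/\epsilon^2)$ iterations, with a polynomial dependence on the number of actions [LOPP22, DWZJ22]. Unregularized NPG is analyzed in [ZMD+22, SLZ+23, ABH24]. Those bounds involve the probability that the iterates assign to optimal actions, and the $\mathcal O(1/\epsilon)$ bound of [SLZ+23] also involves a suboptimality gap.

**Lower bounds for learning dynamics.** In potential games, multiplicative weights without regularization can take exponential time [APPS26], and it can cycle when the learning rate is large [PPP17]. Our construction uses a chain of variables, each oscillating twice as fast as the previous one. This device underlies Nesterov's Chebyshev–Rosenbrock function [Jar11]. Dagan, Eisen, Erez and Koren [DEEK26] use such a chain, with a player who observes its output, to prove regret lower bounds for Optimistic Hedge in general-sum games. Here the chain must be driven by a bounded potential, and it must use up that potential at the slowest rate our upper bound allows.

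### 1.3 Notation and paper organization

Let $[N]=\{1,\dots,N\}$, and let $\Delta(\mathcal A)$ be the set of distributions on $\mathcal A$. We write $\operatorname{osc}(v)=\max v-\min v$ and $J(p,q)=\mathsf{KL}(p\|q)+\mathsf{KL}(q\|p)$. The divergence $J$ is additive over product distributions. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$ and gradients are complex numbers. The imaginary unit is $\mathrm i$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants only.

Section 2 describes the setting and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, with supporting proofs in the appendices. Section 6 discusses what remains open.

## 2 Potential Games with Entropy Regularization

### 2.1 Potential games

There are $N$ agents with a finite action set $\mathcal A$ and utilities $u_i:\mathcal A^N\to[0,1]$. We assume that some potential $\Phi:\mathcal A^N\to[0,\Phi_{\max}]$ satisfies
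$$
u_i(a_i,a_{-i})-u_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i})
$$
for all $i$, $a_i$, $a_i'$ and $a_{-i}$. In an *identical-interest game*, every $u_i$ equals $\Phi$, and we take $\Phi_{\max}=1$.

For a product policy $\pi=\pi_1\times\dots\times\pi_N$, the quantities $u_i(\pi)$ and $\Phi(\pi)$ are expectations under $\pi$. The marginalized utility is $r_i^\pi(a)=\mathbb E_{a_{-i}\sim\pi_{-i}}[u_i(a,a_{-i})]$.

### 2.2 Entropy-regularized potential games

Let $\mathcal H$ be the Shannon entropy. For $\tau>0$, put
$$
u_{i,\tau}(\pi)=u_i(\pi)+\tau\mathcal H(\pi_i),\qquad \Phi_\tau(\pi)=\Phi(\pi)+\tau\sum_{i}\mathcal H(\pi_i).
$$
The regularized best response of agent $i$ is $\pi_i^\star\propto\exp(r_i^\pi/\tau)$, and switching to it gains $\tau\mathsf{KL}(\pi_i\|\pi_i^\star)$. Thus
$$
\texttt{QRE-gap}_\tau(\pi):=\max_{i,\pi_i'}\big[u_{i,\tau}(\pi_i',\pi_{-i})-u_{i,\tau}(\pi)\big]=\tau\max_i\mathsf{KL}(\pi_i\|\pi_i^\star). \tag{4}
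$$
A policy is an *$\epsilon$-QRE* if this gap is at most $\epsilon$. Using $u_i$ in place of $u_{i,\tau}$ defines an *$\epsilon$-NE*.

## 3 Tight Finite-Time Convergence of Independent Natural Policy Gradient Methods

### 3.1 Independent natural policy gradient method

We study the algorithm of [CCC22] without modification. Given a learning rate $\eta>0$, all agents simultaneously update
$$
\pi_i^{(t+1)}(a)\propto\pi_i^{(t)}(a)^{1-\eta\tau}\exp\big(\eta\,r_i^{(t)}(a)\big). \tag{5}
$$
A superscript $(t)$ means evaluation at $\pi^{(t)}$, and $\pi^{(0)}$ has full support. We write
$$
h=\eta\tau,\qquad L=\min\{\sqrt N,2\Phi_{\max}\},\qquad T_\epsilon=\inf\{t\ge0:\texttt{QRE-gap}^{(t)}_\tau\le\epsilon\}.
$$

### 3.2 Finite-time global convergence

Our main theorem controls all accuracy levels at once. It is proved in Section 4.

**Theorem 3.1.** *Let $\tau>0$ and $\eta\le\frac1{2(L+\tau)}$, and put $s_0=\max_i\operatorname{osc}\big(\log\pi_i^{\star(0)}-\log\pi_i^{(0)}\big)$. For every $T\ge1$, the updates (5) satisfy*
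$$
\sum_{t=0}^{T-1}\sigma_\tau\big(\texttt{QRE-gap}_\tau^{(t)}\big)^2\le\frac{s_0^2}{\eta\tau}+\frac{4\big(\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\big)}{\eta\tau^4}.
$$

Uniform initialization gives the following explicit bounds, proved in Appendix B.

**Corollary 3.2.** *Suppose also that $\tau\le1$ and that the initial policies are uniform. For every $\epsilon>0$,*
$$
T_\epsilon\le\#\big\{t\ge0:\texttt{QRE-gap}_\tau^{(t)}>\epsilon\big\}\le\frac{5\Phi_{\max}}{\eta\tau^4\sigma_\tau(\epsilon)^2}. \tag{6}
$$
*Furthermore,*
$$
\sum_{t=0}^\infty\texttt{QRE-gap}_\tau^{(t)}\le\frac{8\Phi_{\max}}{\eta\tau^3\log(1+1/\tau)},\qquad\sum_{t=0}^\infty\big(\texttt{QRE-gap}_\tau^{(t)}\big)^2\le\frac{5\Phi_{\max}}{\eta\tau^2}. \tag{7}
$$

Taking $\eta=1/(2(L+\tau))$ in (6) gives (3).

**Finding approximate NEs.** Let $\epsilon\le1\le\Phi_{\max}$, $|\mathcal A|\ge2$ and $\tau=\epsilon/(2\log|\mathcal A|)$. Every $(\epsilon/2)$-QRE is then an $\epsilon$-NE, and $\sigma_\tau(\epsilon/2)\ge\max\{\log|\mathcal A|,\log(1/\epsilon)\}$. Hence
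$$
\mathcal O\left(\frac{L\Phi_{\max}\log^2|\mathcal A|}{\epsilon^4}\cdot\frac{\log^2|\mathcal A|}{\log^2(|\mathcal A|/\epsilon)}\right)
$$
iterations suffice. The first fraction is what (1) gives, so the gain for NEs is only logarithmic.

**Comparisons with prior art.** By Cauchy–Schwarz, the second bound in (7) recovers the $1/\sqrt T$ average rate of [CCC22]. The first bound improves it to $1/T$. The complexity (3) is never worse than (1), up to a constant, and is of smaller order when $\epsilon\ll\tau\log(1/\tau)$. Unlike the fast rates of [SLKS24] and [SLZ+23], it needs neither large regularization nor a suboptimality gap.

### 3.3 A matching lower bound

The next theorem, proved in Section 5, shows that (6) is tight and that larger learning rates do not help.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $\Phi_{\max}\ge1$ and $\tau,\epsilon\in(0,c]$, put $\ell=\log\frac{\Phi_{\max}}{\tau\epsilon}$, and assume*
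$$
\tau\ell^4\le c,\qquad N\ge\max\{\Phi_{\max},C\ell^2\}.
$$
*Run (5) from uniform policies on finite $N$-agent potential games with $0\le\Phi\le\Phi_{\max}$.*

*(a) For every $\eta\le1/(2\tau)$, some such game has*
$$
T_\epsilon\ge\frac{c\,\Phi_{\max}}{\eta\tau^4\sigma_\tau(\epsilon)^2}.
$$

*(b) If $250/\min\{\sqrt N,\Phi_{\max}\}\le\eta\le1/\tau$, the supremum of $T_\epsilon$ over such games is infinite.*

*When $\Phi_{\max}=1$, both statements hold within identical-interest games.*

The condition $N\ge\Phi_{\max}$ is natural, because utilities in $[0,1]$ force $\operatorname{osc}(\Phi)\le N$.

Every learning rate below the range of part (b) is at most $250\le1/(2\tau)$, so part (a) applies to it. Together with (6), this gives, under the conditions of Theorem 3.3,
$$
\inf_{0<\eta\le1/\tau}\ \sup_{\text{games}}\ T_\epsilon\ \asymp\ \frac{\min\{\sqrt N,\Phi_{\max}\}\,\Phi_{\max}}{\tau^4\sigma_\tau(\epsilon)^2}.
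$$

The first bound in (7) is also tight, including its logarithm. To see this, apply part (a) with $\epsilon=\tau\log(1+1/\tau)$. Then $\sigma_\tau(\epsilon)\le2\log(1+1/\tau)$, and the gaps sum to at least $\epsilon T_\epsilon$.

## 4 Proof of Theorem 3.1

We use two lemmas. The first is taken from Cen, Chen and Chi.

**Lemma 4.1** ([CCC22, Lemma 4.3]). *The updates (5) satisfy*
$$
\Phi_\tau^{(t+1)}-\Phi_\tau^{(t)}\ge\Big(\frac1\eta-L-\tau\Big)J\big(\pi^{(t+1)},\pi^{(t)}\big).
$$

The second bounds the distance to the best response by the length of one step towards it. See Appendix A for the proof.

**Lemma 4.2.** *Let $p\in\Delta(\mathcal A)$ have full support, let $v\in\mathbb R^{\mathcal A}$ satisfy $\operatorname{osc}(v)\le s$, and put $p_\lambda\propto p\,e^{\lambda v}$. For $0<h\le1$,*
$$
\mathsf{KL}(p\|p_1)\le\min\Big\{s,\ \frac{e^s}{2h^2}J(p_h,p)\Big\}.
$$

The factor $e^s$ can be exponentially large in $1/\tau$. We will show that $s$ is square-summable along the trajectory, so that this factor is rarely large.

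### 4.1 Step 1: bound the total movement

The condition on $\eta$ gives $h\le1/2$ and $1/\eta-L-\tau\ge1/(2\eta)$. Put
$$
J_t=J\big(\pi^{(t+1)},\pi^{(t)}\big),\qquad y_t=\frac{\sqrt{J_t}}{h\tau}.
$$
Summing Lemma 4.1 over $t$ yields
$$
\sum_{t=0}^{T-1}y_t^2\le\frac{2\big(\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\big)}{\eta\tau^4}. \tag{8}
$$

### 4.2 Step 2: track the best response in mean square

Let $v_i^{(t)}=r_i^{(t)}/\tau-\log\pi_i^{(t)}$ and $s_t=\max_i\operatorname{osc}(v_i^{(t)})$. This agrees with the definition of $s_0$ in the theorem. We have
$$
\pi_i^{\star(t)}\propto\pi_i^{(t)}e^{v_i^{(t)}},\qquad\pi_i^{(t+1)}\propto\pi_i^{(t)}e^{hv_i^{(t)}}. \tag{9}
$$
Consequently, up to a constant vector,
$$
v_i^{(t+1)}=(1-h)v_i^{(t)}+\big(r_i^{(t+1)}-r_i^{(t)}\big)/\tau.
$$
Since $u_i\in[0,1]$, Pinsker's inequality gives
$$
\operatorname{osc}\big(r_i^{(t+1)}-r_i^{(t)}\big)\le2d_{\rm TV}\big(\pi^{(t+1)},\pi^{(t)}\big)\le\sqrt{J_t}.
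$$
Hence $s_{t+1}\le(1-h)s_t+hy_t$. By convexity, $s_{t+1}^2\le(1-h)s_t^2+hy_t^2$. Summing over $t$, we obtain
$$
\sum_{t=0}^{T-1}s_t^2\le\frac{s_0^2}{h}+\sum_{t=0}^{T-1}y_t^2. \tag{10}
$$

### 4.3 Step 3: bound the gap at every scale

Let $\rho_t=(s_t^2+y_t^2)^{1/2}$. Apply Lemma 4.2 to each agent, using (4), (9) and $J(\pi_i^{(t+1)},\pi_i^{(t)})\le J_t$. This gives
$$
\texttt{QRE-gap}_\tau^{(t)}\le\min\big\{\tau\rho_t,\ \tau^3\rho_t^2e^{\rho_t}\big\}\le\min\big\{\tau\rho_t,\ \tau^3(e^{\rho_t}-1)^2\big\},
$$
where the second inequality uses $\rho\le2\sinh(\rho/2)$. By (2), for all $x,s\ge0$,
$$
\sigma_\tau(x)\le s\iff x\le\min\{\tau s,\ \tau^3(e^s-1)^2\}. \tag{11}
$$
Therefore $\sigma_\tau(\texttt{QRE-gap}_\tau^{(t)})^2\le s_t^2+y_t^2$. Summing over $t$ and applying (10) and (8) proves the theorem. $\square$

## 5 Proof of Theorem 3.3

We design the dynamics in a low-dimensional model and then transfer them to a finite game. A *reduced game* consists of:

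- a probability measure $\mu_i$ on the closed unit ball of $\mathbb R$ or $\mathbb C$, for each agent $i$;
- a real function $\Psi(x_1,\dots,x_N)$ that is affine in each argument;
- initial logits $\zeta_i^{(0)}$, each in the corresponding space $\mathbb R$ or $\mathbb C$.

Put $\Lambda_i(\zeta)=\log\int e^{\langle\zeta,x\rangle}\,d\mu_i(x)$. The mean actions, the best-response logits and the updates are
$$
w_i=\nabla\Lambda_i(\zeta_i),\qquad\zeta_i^\star=\nabla_i\Psi(w)/\tau,\qquad\zeta_i\leftarrow(1-h)\zeta_i+h\zeta_i^\star. \tag{12}
$$
The *gap of agent $i$* is
$$
\tau\big[\Lambda_i(\zeta_i^\star)-\Lambda_i(\zeta_i)-\langle w_i,\zeta_i^\star-\zeta_i\rangle\big]. \tag{13}
$$

The first lemma lets us choose the initial logits, even though the finite game starts from uniform policies.

**Lemma 5.1.** *Let $\widetilde\Psi(x)=\Psi(x)-\tau\sum_i\langle\zeta_i^{(0)},x_i\rangle$. Suppose that, on the product of the supports of the $\mu_i$, we have $\operatorname{osc}(\widetilde\Psi)\le\Phi_{\max}$, and changing one argument changes $\widetilde\Psi$ by at most $1$. Suppose also that at each time $0\le t\le T$ of (12), some agent has gap greater than $\epsilon$.*

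*Then there is a finite $N$-agent potential game with $0\le\Phi\le\Phi_{\max}$ on which (5), started from uniform policies, has $T_\epsilon>T$. If $\Phi_{\max}=1$, it can be taken to be an identical-interest game.*

The second is a finite-time shadowing lemma that requires no stability assumption.

**Lemma 5.2.** *Let $\nu,\varrho>0$, let $M\in\mathbb R^{d\times d}$ satisfy $\|M-I\|\le\nu$, and let $\Gamma\ge(1+T\nu)^d$. Let $f_0,\dots,f_{T-1}$ be continuous maps from the ball $\{|x|\le\varrho\}$ to $\mathbb R^d$ with $|f_t|\le\nu\varrho/\Gamma$. Then the ball contains points $x_0,\dots,x_T$ with $x_{t+1}=Mx_t+f_t(x_t)$ for all $t<T$.*

These lemmas are proved in Appendices C and D. Steps 1–4 below establish part (a), and Step 5 establishes part (b). In both constructions, any unused agents have $\mu_i$ concentrated at $0$ and do not appear in $\Psi$.

### 5.1 Step 1: construct the reduced game

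A slow *clock* drives a chain of *rotors*, each turning twice as fast as its predecessor. An *observer* follows the last rotor with a lag, which keeps its gap above $\epsilon$.

**Parameters.** Let $\alpha\in(0,1)$ be a small absolute constant, fixed in Step 2. Let $C_0\ge8$ be a large absolute constant, fixed in Step 4. The constants $c$ and $C$ are chosen after these two. The constants hidden in $\lesssim$ and $\mathcal O$ below depend on none of the four. Set
$$
\sigma=\sigma_\tau(\epsilon),\quad\Omega=\min\{\sigma,1\},\quad\kappa=400\max\{\sigma,1\},\quad\delta=\frac{\tau\kappa}{\alpha},\quad D=\lceil C_0\ell^2\rceil.
$$
Let $K$ be the largest integer with $2^K\le\alpha\Phi_{\max}/(\tau\delta^2\Omega)$, and set
$$
S=2^K/\Omega,\qquad\omega=h/S,\qquad T=\lfloor S/(4h)\rfloor.
$$
Since $\kappa\Omega=400\sigma$,
$$
T+1>\frac{S}{4h}\ge\frac{\alpha^3}{8\cdot400^2}\cdot\frac{\Phi_{\max}}{\eta\tau^4\sigma^2}. \tag{14}
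$$
It therefore suffices to verify the hypotheses of Lemma 5.1 for this $T$.

We have $\tau\max\{\sigma,1\}\le\max\{\epsilon,\tau,\tau\log(1+\tau^{-3/2})\}$, so $\tau\le\delta\le1$ when $c$ is small. Also $\epsilon\le\Omega\le1$. It follows that
$$
\frac{\alpha\Phi_{\max}}{2\tau}\le2^K\le S\le e^{3\ell}.
$$
Since $\tau\ell^4\le c$, taking $c$ small ensures
$$
1\le K\lesssim\ell,\qquad K\Phi_{\max}\le2^K,\qquad\tau(K+D^2)\le\alpha. \tag{15}
$$

**Agents.** Let $\mu$ be the uniform distribution on the unit circle, and let $I_0(k)=\int e^{k\operatorname{Re}x}\,d\mu(x)$. In Steps 1–4, the subscripts $0,1,\dots,K,o$ refer to the following groups.

- The clock has $n_0=D+\lfloor\Phi_{\max}/4\rfloor$ agents. Their measure is $\mathcal N(0,1/D)$ conditioned on $[-1,1]$.
- Rotor $j\in[K]$ has $n_j=2+\lfloor2^{-j}\Phi_{\max}/4\rfloor$ agents with measure $\mu$.
- The observer is a single agent, so $n_o=1$. Its measure is proportional to the sum of $\tau^2\mu/I_0(\kappa)$ and an atom of mass $1-\tau^2$ at $0$.

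The total number of agents is at most $D+2K+1+\Phi_{\max}/2$, which is at most $N$ when $C$ is large.

The intended moduli of the rotors' logits and means are
$$
\kappa_j=\min\{1,\delta\,2^{(K-j)/2}\},\qquad A_j=(\log I_0)'(\kappa_j).
$$
For $k\in[0,1]$, the quantity $(\log I_0)''(k)$ is the variance of $\operatorname{Re}x$ under a measure whose density with respect to $\mu$ is at least $e^{-2}$. It therefore lies in $[e^{-2}/2,1]$, which gives
$$
\kappa_j/15\le A_j\le\kappa_j.
$$
At logit $\kappa$, the observer has mean $A_o=\tau^2(\log I_0)'(\kappa)\in[0,\tau^2]$. We also set $A_0=1$.

**Potential.** For $j\in[K]$, define
$$
\gamma_j=1+\frac{e^{\mathrm i2^j\omega}-1}{h},\qquad b_j=n_j\kappa_jA_j\gamma_j-\mathbf 1_{\{j=K\}}\,\kappa A_o\bar\gamma_K,\qquad B_j=\sum_{k=j}^K2^{k-j}\operatorname{Im}b_k.
$$
Consider the following polynomial in $\theta\in\mathbb R$ and $w_1,\dots,w_K,w_o\in\mathbb C$:
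$$
\begin{aligned}
P={}&\Big(2B_1+\frac{n_0D}{S}\Big)\theta+\frac{n_0D}{2}\theta^2+\frac{\kappa}{A_K}\langle w_o,\gamma_Kw_K\rangle\\
&+\sum_{j=1}^K\Big[\frac{\operatorname{Re}b_j}{2A_j^2}|w_j|^2+\frac{B_j}{A_jA_{j-1}^2}\langle w_j,\mathrm iq_j\rangle\Big].
\end{aligned}\tag{16}
$$
Here $q_1=\sum_{k=0}^D(2\mathrm i\theta)^k/k!$, and $q_j=w_{j-1}^2$ for $j\ge2$.

Each term of $P$ is the real part of a coefficient times a product of variables and their conjugates. Its degree in the variable of any group is at most the size of that group, where $\theta$ is the clock's variable. In each term, replace the factors by the actions of distinct agents from the corresponding groups, keeping the conjugations, and average over all such choices. Let $\Psi$ be $\tau$ times the result.

The function $\Psi$ is affine in each argument and symmetric within each group. It equals $\tau P$ when the arguments within each group coincide. By the chain rule, at such points $\nabla_i\Psi$ equals $\tau/n_j$ times the gradient of $P$ in the variable of agent $i$'s group $j$.

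**Dynamics.** Give all agents in a group the same initial logit, so that their logits stay equal. Write the clock's logit as $D\phi$. The state is
$$
z=(\phi,\zeta_1,\dots,\zeta_K,\zeta_o)\in\mathbb R^d,\qquad d=2K+3,
$$
and (12) becomes the map $F$ given by
$$
\phi\leftarrow(1-h)\phi+\frac{h}{n_0D}\partial_\theta P,\qquad\zeta_j\leftarrow(1-h)\zeta_j+\frac h{n_j}\nabla_{w_j}P\quad(j=1,\dots,K,o). \tag{17}
$$
The derivatives are evaluated at $\theta=\Lambda_0'(D\phi)$ and $w_j=\nabla\Lambda_j(\zeta_j)$. We will start within distance $1$ of
$$
z_*=(0,\kappa_1,\dots,\kappa_K,\kappa).
$$

### 5.2 Step 2: control the payoffs

We have $|\gamma_j|\le2$, $0\le\operatorname{Im}\gamma_j\le\Omega2^{j-K}$ and $\kappa A_o\le\delta^2=\kappa_K^2$. Therefore
$$
|b_j|\lesssim n_j\kappa_j^2,\qquad0\le\operatorname{Im}b_j\lesssim n_j\kappa_j^2\Omega2^{j-K}\le n_j\delta^2\Omega.
$$
By (15), $\sum_{k=1}^Kn_k2^k\lesssim2^K$. Hence
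$$
0\le B_j\lesssim\delta^2\Omega2^{K-j}\le\alpha\Phi_{\max}2^{-j}/\tau.
$$
Moreover, $A_jA_{j-1}^2\gtrsim\kappa_j^3$, $\kappa_j^{-3}\le1+\delta^{-3}2^{-3(K-j)/2}$ and $\tau/\delta\le\alpha$. Together with (15), these bound the coefficients of $\tau P$:
$$
\begin{gathered}
\tau(B_1+n_0D)\lesssim\alpha\Phi_{\max},\qquad\frac{\tau\kappa|\gamma_K|}{A_K}\lesssim\alpha,\qquad\frac{\tau|b_j|}{A_j^2}\lesssim\tau n_j,\\
\frac{\tau B_j}{A_jA_{j-1}^2}\lesssim\alpha\big(\Phi_{\max}2^{-j}+2^{-(K-j)/2}\big).
\end{gathered}\tag{18}
$$

Consider a term of $\tau P$ with coefficient $\lambda$ and degree $k$ in group $j$. It contributes at most $|\lambda|$ to $|\Psi|$. A given agent of that group appears in a fraction $k/n_j$ of the averaged products, so it can change this contribution by at most $2|\lambda|k/n_j$. Expanding $q_1$ costs only a constant factor, because $\sum_k(1+k)2^k/k!<\infty$.

The group sizes satisfy
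$$
n_j\gtrsim1+\Phi_{\max}2^{-j}\quad(0\le j\le K),\qquad\tau\sum_{j=1}^Kn_j\lesssim\alpha\Phi_{\max}.
$$
Summing (18) thus gives $|\Psi|\lesssim\alpha\Phi_{\max}$. Each group occurs in at most three of the terms displayed in (16), so a single agent can change $\Psi$ by $\mathcal O(\alpha)$.

For an initial state within distance $1$ of $z_*$, the logits have modulus at most $D$ in the clock, $2$ in the rotors, and $2\kappa$ for the observer. By (15) and $\tau\kappa=\alpha\delta$, the linear correction in $\widetilde\Psi$ is $\mathcal O(\alpha)$ per agent and $\mathcal O(\alpha\Phi_{\max})$ in total. We now fix $\alpha$ small enough that both conditions on $\widetilde\Psi$ in Lemma 5.1 hold.

### 5.3 Step 3: find a rotating orbit with a large gap

Let $\bar P$ be (16) with $q_1$ replaced by $e^{2\mathrm i\theta}$. Let $\bar F$ be the map (17) with $\bar P$ in place of $P$, evaluated at $\theta=\phi$. For $s\in\mathbb R$, define the isometry
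$$
R_sz=\big(\phi+s,\ e^{2\mathrm is}\zeta_1,\ \dots,\ e^{2^K\mathrm is}\zeta_K,\ e^{2^K\mathrm is}\zeta_o\big).
$$
The measures of the rotors and the observer are rotation invariant. All terms of $\bar P$ except the first two are invariant under the corresponding transformation of $(\theta,w)$. The first term has a constant derivative, and the derivative of the second cancels $-h\phi$ in (17). Hence $\bar F\circ R_s=R_s\circ\bar F$.

At $z_*$ we have $\theta=0$, $w_j=A_j$ and $w_o=A_o$. Note that
$$
\nabla_{w_j}\langle w_{j+1},\mathrm iw_j^2\rangle=-2\mathrm iw_{j+1}\bar w_j,\qquad B_j-2B_{j+1}=\operatorname{Im}b_j,
$$
where $B_{K+1}=0$. Therefore, for $j\in[K]$,
$$
\nabla_{w_j}\bar P=\frac{\operatorname{Re}b_j+\mathrm i(B_j-2B_{j+1})+\mathbf 1_{\{j=K\}}\kappa A_o\bar\gamma_K}{A_j}=n_j\kappa_j\gamma_j.
$$
Similarly, $\nabla_{w_o}\bar P=\kappa\gamma_K$. The term containing $q_1$ contributes $-2B_1$ to $\partial_\theta\bar P$, so $\partial_\theta\bar P=n_0D/S$. Since $1-h+h\gamma_j=e^{\mathrm i2^j\omega}$, we conclude that
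$$
\bar F(z_*)=R_\omega z_*. \tag{19}
$$

Let $G(z)$ be the observer's gap (13) at state $z$. Its best-response logit is $\kappa\gamma_Kw_K/A_K$, so $G\circ R_s=G$. We claim that
$$
G(z_*)\ge2\epsilon. \tag{20}
$$
At $z_*$, the inner product in (13) equals $A_o\kappa(\operatorname{Re}\gamma_K-1)\le0$. Thus
$$
\frac{G(z_*)}{\tau}\ge\log\Big(1+\tau^2\Big(\frac{I_0(|\gamma_K|\kappa)}{I_0(\kappa)}-1\Big)\Big).
$$
Since $2^K\omega=h\Omega$ and $h\le1/2$,
$$
|\gamma_K|^2=1+\frac{2(1-h)(1-\cos h\Omega)}{h^2}\ge1+0.48\,\Omega^2\ge(1+\Omega^2/5)^2.
$$
Jensen's inequality gives $I_0(|\gamma_K|\kappa)\ge I_0(\kappa)^{|\gamma_K|}$. Also $I_0(\kappa)\ge e^{\kappa/2}/3\ge e^{\kappa/4}$, because $\mu(\operatorname{Re}x\ge1/2)=1/3$. The ratio above is therefore at least $e^{\kappa\Omega^2/20}=e^{20\sigma\Omega}$. By Jensen's inequality again,
$$
\frac{G(z_*)}\tau\ge\log\big(1+\tau^2(e^{20\sigma\Omega}-1)\big)\ge2\log\big(1+\tau^2(e^{10\sigma\Omega}-1)\big).
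$$
On the other hand, (11) implies
$$
e^{\epsilon/\tau}-1\le\frac\epsilon\tau e^{\epsilon/\tau}\le\tau^2(e^\sigma-1)^2e^\sigma\le\tau^2(e^{10\sigma\Omega}-1).
$$
For the last inequality, $(e^\sigma-1)^2e^\sigma$ is at most $9\sigma^2$ if $\sigma\le1$, and at most $e^{3\sigma}-1$ if $\sigma\ge1$. The last two displays prove (20).

### 5.4 Step 4: shadow the orbit by the true dynamics

We first compare $F$ and $\bar F$ on the region $|\phi|\le1/2$. Let $Z\sim\mathcal N(0,1/D)$. Then $\Lambda_0'(D\phi)$ is the mean of $\phi+Z$ conditioned on $[-1,1]$. Since $D\ge8$,
$$
|\Lambda_0'(D\phi)-\phi|\le\frac{\mathbb E\big[|Z|\mathbf 1_{\{|Z|>1/2\}}\big]}{\mathbb P(|Z|\le1/2)}\le2\sqrt{\frac2{\pi D}}\,e^{-D/8}\le e^{-D/8}.
$$
For $|\theta|\le1$, the function $q_1-e^{2\mathrm i\theta}$ and its derivative have modulus at most $2^{D+1}/D!\le e^{-D/8}$.

All means lie in the unit ball. The second and third derivatives of each $\Lambda_j$ are bounded by absolute constants, since they are cumulants of a measure on that ball. By (18), the coefficients in (16) are $\mathcal O(\Phi_{\max}/\tau)$, and $d\lesssim\ell$. Hence there is $Q$ with $1\le Q\le e^{\mathcal O(\ell)}$ such that, for $|\phi|\le1/2$,
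$$
|F-\bar F|\le hQe^{-D/8},\qquad\|\nabla\bar F-I\|\le hQ,\qquad\|\nabla^2\bar F\|\le hQ. \tag{21}
$$
By (13), the Lipschitz constant of $G$ on the unit ball around $z_*$ is $\mathcal O(\tau\kappa/A_K)=\mathcal O(1)$. Since $1/\epsilon\le e^\ell$, we may enlarge $Q$ so that this constant is at most $\epsilon Q$.

Set
$$
\nu=2hQ,\qquad\Gamma=(1+SQ)^d,\qquad\varrho=1/\Gamma.
$$
Then $\Gamma\ge(1+T\nu)^d$, $\varrho\le1/(4Q)$ and $\log\Gamma\lesssim\ell^2$. We fix $C_0$ large enough that $e^{-D/8}\le\varrho^2$.

Let $M$ be the Jacobian of $R_{-\omega}\circ\bar F$ at $z_*$, which is a fixed point of this map by (19). The linear part of $R_{-\omega}$ is orthogonal and within $h$ of the identity. Hence $\|M-I\|\le h+hQ\le\nu$. For $t<T$ and $|x|\le\varrho$, define
$$
f_t(x)=R_{-\omega(t+1)}F\big(R_{\omega t}(z_*+x)\big)-z_*-Mx.
$$
The argument of $F$ satisfies $|\phi|\le\omega T+\varrho\le1/2$. By (21), replacing $F$ by $\bar F$ changes $f_t(x)$ by at most $hQe^{-D/8}$. Because $\bar F$ commutes with every $R_s$, the resulting expression is the Taylor remainder $R_{-\omega}\bar F(z_*+x)-z_*-Mx$. Thus
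$$
|f_t(x)|\le hQ\big(e^{-D/8}+\varrho^2\big)\le\nu\varrho/\Gamma.
$$

Lemma 5.2 now provides $x_0,\dots,x_T$ with $|x_t|\le\varrho$ such that $z^{(t)}=R_{\omega t}(z_*+x_t)$ is an exact orbit of $F$. By (20), along this orbit,
$$
G(z^{(t)})=G(z_*+x_t)\ge2\epsilon-\epsilon Q\varrho>\epsilon.
$$
The initial state is within distance $1$ of $z_*$, so Step 2 applies. Lemma 5.1 and (14) prove part (a).

### 5.5 Step 5: rule out large learning rates

Let $\eta$ be as in part (b), so that $h\le1$. Assume $c\le1/1000$, and set
$$
n=\max\{2,\lceil(200/\eta)^2\rceil\},\qquad\beta=1/\sqrt n.
$$
Then $\eta\ge200\beta$. If $n>2$, we also have $\eta\sqrt n\le250$, and hence $\sqrt n\le\min\{\sqrt N,\Phi_{\max}\}$. In either case $n\le N$.

Take $n$ agents with the uniform measure on $\{-1,1\}$, so that $\Lambda_i=\log\cosh$, and let
$$
\Psi(x)=\frac1{10\beta}\operatorname{Re}\prod_{i=1}^n(\cos\beta+\mathrm ix_i\sin\beta).
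$$
If all agents have logit $\zeta$, the update (12) is $\zeta\leftarrow(1-h)\zeta-\eta g(\zeta)$, where
$$
g(\zeta)=\frac{\sin\beta}{10\beta}\operatorname{Im}(\cos\beta+\mathrm i\tanh\zeta\,\sin\beta)^{n-1}.
$$
The function $g$ is odd and satisfies $|g|\le1/10$.

**A cycle of length two.** Define $\hat\zeta$ by $\tanh\hat\zeta=\tan(\beta^2)/\tan\beta$. This ratio lies in $[\beta/2,\beta]$, so $\beta/2\le\hat\zeta\le2\beta$. At $\hat\zeta$, the complex power in $g$ has argument $(n-1)/n$ and modulus at least $(1-\frac1{2n})^{n-1}\ge1/2$. Therefore
$$
g(\hat\zeta)\ge\frac1{10}\cdot\frac{11}{12}\cdot\frac12\sin\frac12\ge\frac1{50},\qquad\eta g(\hat\zeta)\ge4\beta\ge(2-h)\hat\zeta.
$$
Since $g$ is continuous and bounded, some $\zeta\ge\hat\zeta$ satisfies $\eta g(\zeta)=(2-h)\zeta$. Started from this value, the common logit alternates between $\zeta$ and $-\zeta$ forever.

**The gap.** If $n=2$, then $g$ is increasing, so $g(\zeta)\ge1/50$. If $n>2$, then $g(\zeta)\ge\zeta/\eta\ge1/(2\eta\sqrt n)\ge1/500$. The best-response logit $-g(\zeta)/\tau$ has the opposite sign to $\zeta$, and $\zeta\tanh\zeta\ge\log\cosh\zeta$. So at every time the gap (13) is at least
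$$
\tau\log\cosh\big(g(\zeta)/\tau\big)\ge\frac1{500}-\tau\log2>\epsilon.
$$

**The payoffs.** On $\{-1,1\}^n$ we have $\Psi(x)=\cos(\beta\sum_ix_i)/(10\beta)$. Also $\tau\zeta\le h/10$. Thus one agent can change $\widetilde\Psi$ by at most $2/5$, and $\operatorname{osc}(\widetilde\Psi)\le(\sqrt n+hn)/5$. This is below $1$ when $n=2$. When $n>2$, we have $hn\le250\tau\sqrt n\le\sqrt n$, so it is below $\Phi_{\max}$.

Lemma 5.1 therefore applies for every $T$, which proves part (b). $\square$

## 6 Conclusions and Discussions

Independent entropy-regularized NPG has an average QRE gap of order $1/T$ in every potential game, with no dependence on the number of actions. Under the conditions of Theorem 3.3, its worst-case iteration complexity is (3), up to an absolute constant. The lower bound concerns this method with a constant learning rate. Two questions remain:

- Our hard games have finite action sets, but we do not bound their size. Does the lower bound persist with polynomially many actions?
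- Theorem 3.3 requires $\log(1/\epsilon)\lesssim\tau^{-1/4}$. Is a dependence better than $1/\epsilon$ possible, uniformly over games, when $\tau$ is fixed and $\epsilon\to0$?

## A Proof of Lemma 4.2

We compare variances along an exponential family, as in self-concordant analysis [Bac10]. Let $\psi(\lambda)=\log\mathbb E_p[e^{\lambda v}]$, so that $\psi'(\lambda)=\mathbb E_{p_\lambda}[v]$ and $\psi''(\lambda)=\operatorname{Var}_{p_\lambda}(v)$. Direct calculation gives
$$
\mathsf{KL}(p\|p_1)=\psi(1)-\psi'(0)=\int_0^1(1-\lambda)\psi''(\lambda)\,d\lambda,\qquad J(p_h,p)=h\int_0^h\psi''(\lambda)\,d\lambda.
$$
The first bound follows from $\psi(1)\le\max v$ and $\psi'(0)\ge\min v$.

For $\lambda,\lambda'\in[0,1]$, we have $p_\lambda\le e^sp_{\lambda'}$ entrywise. Since $\operatorname{Var}_q(v)=\min_b\mathbb E_q(v-b)^2$, this implies $\psi''(\lambda)\le e^s\psi''(\lambda')$. Averaging over $\lambda'\in[0,h]$ gives $\psi''(\lambda)\le e^sJ(p_h,p)/h^2$. Integrating against $1-\lambda$ yields the second bound. $\square$

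## B Proof of Corollary 3.2

Uniform policies maximize entropy, so $\Phi_\tau^{(T)}-\Phi_\tau^{(0)}\le\Phi_{\max}$. They also give
$$
s_0=\max_i\operatorname{osc}(r_i^{(0)})/\tau\le\min\{1,\Phi_{\max}\}/\tau,
$$
and hence $s_0^2\le\Phi_{\max}/\tau^3$. Letting $T\to\infty$ in Theorem 3.1, we obtain
$$
\sum_{t=0}^\infty\sigma_\tau\big(\texttt{QRE-gap}_\tau^{(t)}\big)^2\le\frac{5\Phi_{\max}}{\eta\tau^4}. \tag{22}
$$
The monotonicity of $\sigma_\tau$ gives (6). The inequality $x\le\tau\sigma_\tau(x)$ gives the second bound in (7).

For the first bound in (7), put $\lambda=\log(1+1/\tau)\ge\log2$. Let $x>0$ and $s=\sigma_\tau(x)$. If $s\ge\lambda$, then $x\le\tau s\le\tau s^2/\lambda$. If $s<\lambda$, then (11) and the monotonicity of $(e^s-1)/s$ give
$$
x\le\tau^3s^2\Big(\frac{e^\lambda-1}{\lambda}\Big)^2=\frac{\tau s^2}{\lambda^2}.
$$
In both cases $x\le\tau s^2/(\lambda\log2)$. The claim follows from (22), since $5/\log2<8$. $\square$

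## C Proof of Lemma 5.1

For each $m$ and each agent $i$, choose points $x_{i,1},\dots,x_{i,m}$ in the support of $\mu_i$, with repetitions allowed. Choose them so that, as $m\to\infty$, their empirical distribution converges weakly to the probability measure proportional to $e^{\langle\zeta_i^{(0)},x\rangle}d\mu_i(x)$.

Take $\mathcal A=[m]$. Let $\Phi(\boldsymbol a)$ be $\widetilde\Psi(x_{1,a_1},\dots,x_{N,a_N})$ minus its minimum over $\mathcal A^N$, and let
$$
u_i(\boldsymbol a)=\Phi(\boldsymbol a)-\min_{a_i'}\Phi(a_i',a_{-i}).
$$
This is a potential game with $u_i\in[0,1]$ and $\Phi\in[0,\Phi_{\max}]$. If $\Phi_{\max}=1$, we may instead use $u_i=\Phi$, which changes neither the iterates nor the gaps.

Consider a product policy with means $w_j=\sum_a\pi_j(a)x_{j,a}$. Since $\Psi$ is affine in each argument,
$$
r_i^\pi(a)=\big\langle\nabla_i\Psi(w)-\tau\zeta_i^{(0)},\,x_{i,a}\big\rangle+\text{a term independent of }a.
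$$
By induction from uniform policies, the iterates (5) therefore have the form
$$
\pi_i^{(t)}(a)\propto\exp\big\langle\zeta_{i,m}^{(t)}-\zeta_i^{(0)},\,x_{i,a}\big\rangle.
$$
Here $\zeta_{i,m}^{(t)}$ starts at $\zeta_i^{(0)}$ and follows (12) with $\Lambda_i$ replaced by
$$
\Lambda_{i,m}(\zeta)=\log\Big(\frac1m\sum_{a=1}^m\exp\big\langle\zeta-\zeta_i^{(0)},x_{i,a}\big\rangle\Big).
$$
With the same replacement, (13) equals $\tau\mathsf{KL}(\pi_i^{(t)}\|\pi_i^{\star(t)})$.

All measures lie in the unit ball. Weak convergence thus implies that $\Lambda_{i,m}\to\Lambda_i-\Lambda_i(\zeta_i^{(0)})$ and $\nabla\Lambda_{i,m}\to\nabla\Lambda_i$, uniformly on compact sets. By induction on $t\le T$, the logits and gaps converge to those of the reduced game. The finitely many strict inequalities in the hypothesis therefore persist for all large $m$. $\square$

## D Proof of Lemma 5.2

As is standard in shadowing theory [Pil99], we solve non-expanding directions forward in time and expanding directions backward.

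First consider the linear recursion $x_{t+1}=Mx_t+e_t$ with $e_t\in\mathbb R^d$ and $|e_t|\le E$. In a suitable orthonormal basis of $\mathbb C^d$, the matrix $M$ is upper triangular. Its off-diagonal entries in that basis have modulus at most $\|M-I\|\le\nu$.

Solve for the coordinates in the order $k=d,d-1,\dots,1$. Coordinate $k$ obeys a scalar recursion $y_{t+1}=\lambda_ky_t+g_t$ whose forcing $g_t$ is already known. Impose $y_0=0$ if $|\lambda_k|\le1$, and $y_T=0$ otherwise. In either case $\max_t|y_t|\le T\max_t|g_t|$. The largest modulus $Y_k$ of coordinate $k$ therefore satisfies
$$
Y_k\le TE+T\nu\sum_{l>k}Y_l.
$$
It follows that
$$
\sum_{k=1}^dY_k\le TE\sum_{k=0}^{d-1}(1+T\nu)^k\le\frac{\Gamma E}{\nu}.
$$
Since $M$ and the $e_t$ are real, the real part of this solution, taken in the original basis, also solves the recursion. We have thus built a linear solution operator $\mathcal S:(e_t)\mapsto(x_t)$ with
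$$
\max_t|x_t|\le\frac\Gamma\nu\max_t|e_t|.
$$

The continuous map $(x_t)_{t\le T}\mapsto\mathcal S\big((f_t(x_t))_{t<T}\big)$ sends the product of $T+1$ closed balls of radius $\varrho$ into itself. By Brouwer's theorem it has a fixed point, which is the required sequence. $\square$
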